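# Talagrand's inequality for stable counting processes with bounded intensity

Claude

*Autonomous unpublished manuscript*

## Abstract

Talagrand (1996) proved a concentration inequality for suprema of empirical processes, and Reynaud-Bouret (2003) proved its analogue for Poisson processes. For general counting processes, Reynaud-Bouret (2006) obtained a variance term with the supremum inside the integral, and suggested that moving it outside requires independence. We show that stability can replace independence when the intensity is bounded. The result covers every nonlinear Hawkes process that satisfies the Brémaud–Massoulié spectral condition and has rates bounded above and away from zero. For any uniformly bounded countable family of deterministic integrands, we bound both tails around the true mean, with the optimal Gaussian term and no logarithmic factor. Bounded predictable integrands that depend regularly on the past are also allowed, with a worst-case mean in a secondary term. The convex distance inequality follows as well.

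*MSC:* 60E15; 60G55

*Keywords:* Exponential inequalities; Counting process; Nonlinear Hawkes process; Transport inequality

## 1. Introduction

Adaptive estimation of the intensity of a counting process $N$, with compensator $\Lambda$, requires sharp deviation bounds for suprema such as

$$Z=\sup_{a\in\mathscr A}\Big|\int f_a\,(\mathrm dN-\mathrm d\Lambda)\Big|,\qquad |f_a|\le b .$$

For Poisson processes, the Gaussian part of the deviations is governed by the *weak variance* $V=\sup_a\int f_a^2\,\mathrm d\Lambda$ (Reynaud-Bouret, 2003). For general counting processes, Reynaud-Bouret (2006) centered $Z$ at its compensator and obtained the variance term $\int\sup_af_a^2\,\mathrm d\Lambda$. This can exceed $V$ by a factor equal to the dimension of the model. She observed that the supremum and the integral had only been exchanged in the presence of independence.

The aim of this paper is to make the exchange for processes whose intensity depends on their whole past. Consider a nonlinear Hawkes process that satisfies the spectral condition of Brémaud and Massoulié (1996) and has rates bounded above and away from zero. If the $f_a$ are deterministic and $V\le v$, we prove that for all $\varepsilon,u>0$,

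$$\mathbb P\Big(|Z-\mathbb EZ|\ge\varepsilon\,\mathbb EZ+\sqrt{2vu}+C(1+\varepsilon^{-1})\,bu\Big)\le2e^{-u}.\tag{1}$$

The constant $C$ depends only on a stability parameter and on the ratio of the two bounds on the rates. Given these, it is independent of the time horizon and of the number of components. The interaction functions may have either sign and need only be integrable.

Earlier exponential bounds for Hawkes processes mostly concern individual martingales or additive functionals (Reynaud-Bouret and Roy, 2007; Hansen et al., 2015; Costa et al., 2020). See Wang and Zhu (2026) for moderate deviations. We know of no earlier inequality of the form (1) for nonlinear Hawkes processes.

We use the transport method of Marton (1996) and Samson (2000), which Gozlan et al. (2021) developed for Poisson processes. The usual coupling of two Hawkes processes has subcritical clusters of disagreements, and this controls a first moment. A supremum requires a second moment, taken after conditioning on one entire trajectory. The new step is to bound this second moment throughout the subcritical regime.

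Section 2 proves the transport inequality. Section 3 deduces the exponential inequalities. Section 4 applies them to Hawkes processes and to $\chi^2$-type statistics.

## 2. A transport inequality

Let $\mathbb X=(0,T]\times E$, where $E$ is a standard Borel space of marks. Let $\mu$ be a finite measure on $\mathbb X$ with $\mu(\{t\}\times E)=0$ for all $t$. We write $x<y$ when $x$ is strictly earlier than $y$. A *configuration* is a finite subset of $\mathbb X$ whose points have distinct times, identified with its counting measure. Let $N$ be a random configuration with law $P$. The following assumption is in force throughout.

**Assumption 1.** In its own filtration, $N$ has compensator $\Lambda(\mathrm dy)=\lambda(y,N)\mu(\mathrm dy)$. The function $\lambda$ is measurable with values in $[0,1]$, and $\lambda(y,\omega)$ depends only on the points of $\omega$ earlier than $y$.

The upper bound on the intensity is thus absorbed into $\mu$. We put $M=N-\Lambda$.

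A *kernel* is a nonnegative measurable function $K(x,y)$ that vanishes unless $x<y$. Kernels are composed by integration against $\mu$. For a measure $\nu$ we write $(\nu K)(y)=\int\nu(\mathrm dx)K(x,y)$, and for a function $g$ we write $gK=(g\mu)K$. We use the submultiplicative norm

$$\|K\|=\max\Big\{\sup_x\int K(x,y)\mu(\mathrm dy),\ \sup_y\int K(x,y)\mu(\mathrm dx)\Big\}.$$

Fix kernels $K,L\le1$ such that, for all configurations $\omega$ and $\omega\cup\{x\}$,

$$|\lambda(y,\omega\cup\{x\})-\lambda(y,\omega)|\le K(x,y),\qquad\big|\sqrt{\lambda(y,\omega\cup\{x\})}-\sqrt{\lambda(y,\omega)}\big|\le L(x,y).\tag{2}$$

One may always take $L=\sqrt K$. If $\lambda\ge\theta>0$, one may take $L=\min\{1,K/(2\sqrt\theta)\}$. Set

$$\Gamma=\sum_{k\ge1}K^k,\qquad R=\mathrm{Id}+\Gamma,\qquad\gamma=1+\|\Gamma\|,\qquad\ell=\max\{1,\|L\|\}.$$

The series converges because $K^k\le\mu(\mathbb X)^{k-1}/(k-1)!$. By *stability* we mean a bound on $\gamma$ and $\ell$ that does not grow with $\mu(\mathbb X)$. For instance, $\|K\|\le\alpha<1$ gives $\gamma\le1/(1-\alpha)$.

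Let $Q$ be a law on configurations with finite relative entropy $J$ with respect to $P$. We use two classical facts (Jacod, 1975; Léonard, 2012). First, an intensity given as a function of the past of the process determines its law. Second, $Q$ has an intensity $\lambda^Q$, and

$$J=\mathbb E_Q\int\Big(\lambda^Q\log\frac{\lambda^Q}{\lambda}-\lambda^Q+\lambda\Big)\mathrm d\mu.\tag{3}$$

Put $\eta=|\sqrt{\lambda^Q}-\sqrt\lambda|$ and $s=|\lambda^Q-\lambda|$. These are always evaluated along the configuration with law $Q$. The integrand in (3) is at least $\eta^2$, and $\lambda\le1$. Hence

$$\mathbb E_Q\int\eta^2\,\mathrm d\mu\le J,\qquad s\le2\eta+\eta^2.\tag{4}$$

In particular, the number of points has finite mean under $Q$.

Let $X$ have either of the laws $P$ and $Q$, and let $\rho(y)$ be its intensity. We construct $Y$ with the other law, in chronological order, using auxiliary randomness independent of $X$. Let $\rho'(y)$ be the intensity of the other law, evaluated on the past of $Y$.

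- A point $y$ of $X$ is kept in $Y$ with probability $k(y)=\min\{1,\rho'(y)/\rho(y)\}$, where $k=1$ if $\rho=0$.
- Further points are added to $Y$ with intensity $(\rho'-\rho)_+$.

Then $Y$ has intensity $\rho'$, and therefore the required law. Write $M^X=X-\rho\mu$ and $M^Y=Y-\rho'\mu$. The set of disagreements $\Delta=X\,\triangle\,Y$ has intensity $|\rho-\rho'|$. We first give it a genealogy.

**Lemma 1.** *Using further auxiliary randomness, each $y\in\Delta$ can, when it appears, be declared a root or be given an earlier parent in $\Delta$, so that:*

(i) *roots appear with intensity at most $s(y)$, and children of an existing $x\in\Delta$ appear with intensity at most $K(x,y)$;*

(ii) *given the past and given that $y\in X$, the point $y$ is a root with probability at most $2\eta(y)/\sqrt{\rho(y)}$, and a child of $x$ with probability at most $2L(x,y)/\sqrt{\rho(y)}$.*

**Proof.** We can pass from $\rho(y)$ to $\rho'(y)$ by changing the earlier points of $\Delta$ one at a time in $\lambda(y,\cdot)$, with one further step between $\lambda$ and $\lambda^Q$. The step for $x$ changes the value by at most $K(x,y)$ and its square root by at most $L(x,y)$. For the further step, these bounds are $s(y)$ and $\eta(y)$.

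If $\rho'\ge\rho$, put $w_x=K(x,y)$ and $w_0=s(y)$. If $\rho'<\rho$, truncate all intermediate values at $\rho$ and put

$$w_x=\min\{K(x,y),\,2\sqrt\rho\,L(x,y)\},\qquad w_0=\min\{s,\,2\sqrt\rho\,\eta\}.$$

In both cases, telescoping gives $|\rho-\rho'|\le w_0+\sum_xw_x$. Choose between "root" and the possible parents $x$ with probabilities proportional to these weights. Each choice then occurs with intensity at most its weight, which gives (i). A point of $X$ can enter $\Delta$ only when $\rho'<\rho$, and dividing by $\rho$ gives (ii). □

A bar will denote the average over the auxiliary randomness, with $X$ fixed. Since the construction is chronological, averages of predictable processes are predictable for $X$. Put

$$q=\overline{1-k},\qquad r=\overline{|\rho-\rho'|},\qquad\delta=\mathbb E[\Delta\mid X].$$

For $y\in X$ we have $q(y)=\mathbb P(y\notin Y\mid X)$. Since $q\rho=\overline{(\rho-\rho')_+}$,

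$$\delta=qM^X+r\mu,\qquad\mathbb E[X-Y\mid X]=qM^X+\overline{(\rho-\rho')}\,\mu.\tag{5}$$

The quantity to be bounded is

$$S=\mathbb E\sum_{y\in X}q(y)^2=\mathbb E\int q^2\rho\,\mathrm d\mu<\infty .$$

Let $\|\cdot\|_p$ be the norm of $L^p(\mathbb P\otimes\mu)$. Suppose that a kernel $B$ satisfies $\|B\|\le\beta$ and $B\le\beta$ pointwise. Schur's test and the martingale isometry give

$$\|gB\|_p\le\beta\|g\|_p\quad(p=1,2),\qquad\|(qM^X)B\|_2\le\beta\sqrt S.\tag{6}$$

This applies to $L$ with $\beta=\ell$. It applies to $\Gamma$ with $\beta=\gamma$, because $\Gamma=K+K\Gamma\le\gamma$.

**Lemma 2.** *We have $r\le r_1+r_2$, where $r_1,r_2\ge0$,*

$$\|r_1\|_1\le\gamma J\qquad\text{and}\qquad\|r_2\|_2\le\gamma\,(2\sqrt J+\sqrt S).$$

**Proof.** Lemma 1(i) and (5) give $r\le\bar s+\delta K=\bar s+(qM^X)K+rK$. Iterating yields $r\le\bar sR+(qM^X)\Gamma$. Take $r_1=\overline{\eta^2}R$ and $r_2=2\bar\eta R+|(qM^X)\Gamma|$, and use (4), (6) and Jensen's inequality. □

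Bounding $S$ directly in terms of $r$ would close this estimate only for weak interactions. Instead, run the construction twice, with the same $X$ and independent auxiliary randomness. Let $\Delta_1$ and $\Delta_2$ be the two sets of disagreements. Almost surely, distinct points of $X\cup\Delta_1\cup\Delta_2$ have distinct times, and $\Delta_1\cap\Delta_2\subset X$. Therefore

$$S=\mathbb E|\Delta_1\cap\Delta_2|.\tag{7}$$

For a root $z$ of $\Delta_2$, let $\mathcal T_z$ consist of $z$ and its descendants in $\Delta_2$. Let $U_z$ be the set of points of $\Delta_1$ whose root is not later than $z$. Let $\mathscr G_z$ be the joint history up to and including $z$.

The next lemma locates the first meeting of $\mathcal T_z$ and $U_z$. Before that meeting, the two sets use distinct points, so the bounds on their intensities multiply. After it, a first moment suffices. The counting resembles the tree-graph bounds of Aizenman and Newman (1984).

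**Lemma 3.** *Put $\beta=8\gamma^4\ell^2$. There is a kernel $B$ with $\|B\|\le\beta$ and $B\le\beta$ such that, for each successive root $z$ of $\Delta_2$,*

$$\mathbb E\big[|\mathcal T_z|\mid\mathscr G_z\big]\le\gamma,\qquad\text{and}\qquad\mathbb E\big[|\mathcal T_z\cap U_z|\mid\mathscr G_z\big]\le(\Delta_1B)(z)\ \text{ on }\{z\notin\Delta_1\}.$$

**Proof.** In the joint filtration, children of $x$ in a specified copy appear with intensity at most $K(x,y)$. By Lemma 1(ii), points that are both a child of $x'$ in $\Delta_1$ and a child of $x''$ in $\Delta_2$ appear with intensity at most

$$\rho\cdot\frac{2L(x',y)}{\sqrt\rho}\cdot\frac{2L(x'',y)}{\sqrt\rho}=4L(x',y)L(x'',y).$$

Consider lists of distinct points later than $z$, each with a prescribed parent in one copy or in both. A parent is either an earlier point of the list or a point already present at the time of $z$. Given $\mathscr G_z$, the expected number of such lists is at most the integral of the product of the above bounds, with one factor per point. To see this, fix the chronological order of the list, replace the sum over the latest point by its compensator, and repeat.

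Applied to lines of descent from $z$, this gives $\mathbb E[|\mathcal T_z|\mid\mathscr G_z]\le1+\int\Gamma(z,y)\mu(\mathrm dy)\le\gamma$.

Now suppose that $z\notin\Delta_1$ and that $\mathcal T_z\cap U_z$ is nonempty. Let $y$ be its earliest point. Then $y>z$, and $y$ has a parent in each copy. Follow its ancestry in $\Delta_1$ backwards until first reaching a point $x<z$. The intermediate points belong to $U_z$ and precede $y$, so none of them belongs to $\mathcal T_z$.

For each $w\in\mathcal T_z$, form the diagram made of this line from $x$ to $y$, together with the lines in $\Delta_2$ from $z$ to $y$ and from $z$ to $w$. There are $|\mathcal T_z|\ge|\mathcal T_z\cap U_z|$ such diagrams. In each of them, $y$ is the only vertex used by both copies, so the counting bound applies.

Sum over the lengths of the lines, leaving aside the factor $4$. The line in $\Delta_1$ contributes at most $(RL)(x,y)$. Let $o$ be the last common vertex of the two lines in $\Delta_2$. The branch from $o$ to $w$ contributes at most $\gamma$. The line from $z$ through $o$ to $y$ contributes at most $(R^2L)(z,y)$ for $o\ne y$, and at most $(RL)(z,y)\le(R^2L)(z,y)$ for $o=y$. The second claim therefore holds with

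$$B(x,z)=8\gamma\,\mathbf 1_{x<z}\int(RL)(x,y)\,(R^2L)(z,y)\,\mu(\mathrm dy).$$

The bounds on $B$ follow from $\|RL\|\le\gamma\ell$, $\|R^2L\|\le\gamma^2\ell$ and $RL\le\gamma$. □

**Proposition 1.** *Let $\kappa=80\gamma^5\ell^2$. Whether $(X,Y)$ has marginals $(Q,P)$ or $(P,Q)$, the above coupling satisfies*

$$S=\mathbb E\sum_{y\in X}\mathbb P(y\notin Y\mid X)^2\le\kappa^2J.$$

**Proof.** Each point of $\Delta_1\cap\Delta_2$ has a root in each copy. By (7) and the symmetry between the copies,

$$S\le2\,\mathbb E\sum_{z\text{ root of }\Delta_2}|\mathcal T_z\cap U_z|.$$

By Lemma 1(ii) and conditional independence, the expected number of roots of $\Delta_2$ that lie in $\Delta_1$ is at most $2\,\mathbb E\int q\bar\eta\sqrt\rho\,\mathrm d\mu\le2\sqrt{JS}$. By Lemma 3, these roots contribute at most $2\gamma\sqrt{JS}$ to the expected sum.

Every other root contributes at most $\min\{\gamma,(\Delta_1B)(z)\}$ in conditional expectation, and this bound is predictable. Roots of $\Delta_2$ have intensity at most $2(\eta\wedge1)+3\eta^2$, with $\eta$ computed in the second copy. Put $\zeta=\overline{\eta\wedge1}$. By conditional independence, the other roots contribute at most

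$$3\gamma J+2\,\mathbb E\int\zeta\cdot(\delta B)\,\mathrm d\mu .$$

We have $\zeta\le1$, $\|\zeta\|_2\le\sqrt J$ and $\delta B\le r_1B+r_2B+|(qM^X)B|$. Lemma 2 and (6) thus give

$$\mathbb E\int\zeta\cdot(\delta B)\,\mathrm d\mu\le\beta\gamma J+\beta\gamma\sqrt J\,(2\sqrt J+\sqrt S)+\beta\sqrt{JS}\le\beta\gamma\,(3J+2\sqrt{JS}).$$

Since $\beta\ge8$, collecting the terms gives $S\le\beta\gamma(13J+9\sqrt{JS})$. As $S$ is finite, this forces $\sqrt S\le10\beta\gamma\sqrt J=\kappa\sqrt J$. □

## 3. Exponential inequalities for suprema

We begin with the convex distance, in the form introduced for Poisson processes by Reitzner (2013):

$$d_T(\omega,F)=\sup\Big\{\inf_{\omega'\in F}\sum_{y\in\omega\setminus\omega'}w_y\ :\ w\ge0,\ \sum_{y\in\omega}w_y^2\le1\Big\}.$$

**Corollary 1.** *Let $F$ and $F'$ be measurable sets of configurations with $d_T(\cdot,F)\ge t\ge0$ on $F'$. Then*

$$P(F)\,P(F')\le\exp\big(-t^2/(2\kappa^2)\big).$$

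**Proof.** We may assume that both probabilities are positive. Apply the coupling twice to obtain a Markov chain $X_1,X_0,X_2$ with marginals $P(\cdot\mid F')$, $P$ and $P(\cdot\mid F)$. For $y\in X_1$,

$$\mathbb P(y\notin X_2\mid X_1)\le\mathbb P(y\notin X_0\mid X_1)+\mathbb E\big[\mathbf 1_{y\in X_0}\,\mathbb P(y\notin X_2\mid X_0)\mid X_1\big].$$

By Cauchy–Schwarz, the $\ell^2(X_1)$ norm of the left side is at least $d_T(X_1,F)\ge t$. Minkowski's inequality, Jensen's inequality and Proposition 1 give $t\le\kappa\big(\sqrt{-\log P(F')}+\sqrt{-\log P(F)}\big)$. Squaring proves the claim. □

For suprema we need a standard comparison with the Poisson process. See Klein et al. (2006) for general convex comparisons of this kind.

**Lemma 4.** *Let $X$ have intensity $\rho$ in a filtration $(\mathscr F_t)$. Let $p$ be predictable, with $0\le p\le1$ and $p\rho\le1$. In an enlarged filtration there is a Poisson process $\Pi$ with mean measure $\mu$ such that*

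$$\mathbb E[\Pi-\mu\mid\mathscr F_T]=p\,(X-\rho\mu).$$

**Proof.** Given $\mathscr F_T$, keep each point of $X$ independently with probability $p$, and add an independent Poisson process with intensity $1-p\rho$. The identity is then immediate. The construction up to time $t$ uses only $\mathscr F_t$ and independent randomness, so $\Pi$ has intensity $p\rho+(1-p\rho)=1$ in the enlarged filtration. By Watanabe's theorem (Brémaud, 1981), it is a Poisson process. □

Let $\mathscr A$ be countable. Let $H(y,\omega)=(H_a(y,\omega))_{a\in\mathscr A}$ be measurable and depend only on the points of $\omega$ earlier than $y$.

**Assumption 2.** There are $b>0$ and closed convex symmetric sets $\mathcal C_y\subset[-b,b]^{\mathscr A}$ such that, for all configurations,

$$H(y,\omega)\in\mathcal C_y,\qquad H(y,\omega\cup\{x\})-H(y,\omega)\in2L(x,y)\,\mathcal C_y.$$

The kernel $L\le1$ may be enlarged to meet this condition. The second requirement is automatic for deterministic integrands. Define

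$$m=\sup_g\ \mathbb E\sup_{a\in\mathscr A}\int g_a\,(\mathrm d\Pi-\mathrm d\mu).$$

Here $\Pi$ is a Poisson process with mean measure $\mu$ in an arbitrary filtration, and $g$ ranges over the predictable processes with $g(y)\in\mathcal C_y$.

**Theorem 1.** *Under Assumptions 1 and 2, let*

$$Z=\sup_{a\in\mathscr A}\int H_a\,\mathrm dM,\qquad V=\sup_{a\in\mathscr A}\int H_a^2\,\mathrm d\Lambda,\qquad c=3000\,\gamma^6\ell^3 .$$

*Then, for all $u,v>0$ and each choice of sign,*

$$\mathbb P\Big(\pm(Z-\mathbb EZ)\ge\sqrt{2vu}+c\sqrt{bmu}+17\,bu,\ \ V\le v\Big)\le e^{-u}.$$

**Proof.** Let $Q$ have finite entropy $J$, with $V\le v$ $Q$-almost surely. We show that

$$|\mathbb E_QZ-\mathbb E_PZ|\le\sqrt{2vJ}+c\sqrt{bmJ}+17\,bJ.\tag{8}$$

This suffices. If the event in the theorem had probability larger than $e^{-u}$, conditioning $P$ on it would give a law with $J<u$ that violates (8).

*Decomposition.* Take the coupling $(X,Y)$ in either direction. Along the configuration with law $Q$, put $W=\sup_a|\int H_a(\lambda^Q-\lambda)\,\mathrm d\mu|$. Given $X$, the compensated sum over the points added to $Y$ has mean zero. Hence

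$$\int H_a(\cdot,X)\,\mathrm dM^X-\mathbb E\Big[\int H_a(\cdot,Y)\,\mathrm dM^Y\Bigm|X\Big]=\int g_a\,\mathrm dM^X,\qquad g=H(\cdot,X)-\overline{kH(\cdot,Y)}.$$

Replacing $\lambda^Q$ by $\lambda$ in the one compensator where it occurs costs at most $W$. Therefore

$$\mathbb EZ(X)-\mathbb EZ(Y)\le\mathbb EW+\mathbb E\sup_a\int g_a\,\mathrm dM^X.\tag{9}$$

*The first term.* Let $\phi(x)=e^x-x-1$. By Young's inequality, $x(\lambda^Q-\lambda)$ is at most $\lambda\phi(x)$ plus the integrand in (3). Take $x=\pm tH_a$ with $0<t<3/b$, and use $\phi(\pm tH_a)\le t^2H_a^2/(2-2bt/3)$. This gives

$$\mathbb EW\le\inf_{0<t<3/b}\Big\{\frac{vt}{2(1-bt/3)}+\frac Jt\Big\}=\sqrt{2vJ}+\frac{bJ}3.\tag{10}$$

*The second term.* The vector $g$ is the average of $(1-k)H(\cdot,X)+k\,(H(\cdot,X)-H(\cdot,Y))$. By Assumption 2, the last difference belongs to $2\min\{1,\Delta L\}\,\mathcal C_y$. Thus $|g_a|\le2b$ and

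$$g(y)\in\pi(y)\,\mathcal C_y,\qquad\pi=q+2\min\{1,\delta L\}.$$

We have $\min\{1,\delta L\}\le\sqrt{r_1L}+r_2L+|(qM^X)L|$. By Lemma 2, (6) and Proposition 1, its $L^2$ norm is at most $\gamma\ell(3+2\kappa)\sqrt J\le3\gamma\ell\kappa\sqrt J$. Consequently,

$$S':=\mathbb E\int\pi^2\rho\,\mathbf 1_{\rho\le4}\,\mathrm d\mu\le(13\gamma\ell\kappa)^2J.$$

For $\varepsilon>0$, put $g'=\min\{1,\varepsilon/\pi\}\,\mathbf 1_{\rho\le4}\,g$, so that $g'(y)\in\varepsilon\,\mathcal C_y$. Lemma 4 with $p=\frac14\mathbf 1_{\rho\le4}$ and Jensen's inequality give

$$\mathbb E\sup_a\int g'_a\,\mathrm dM^X\le4\varepsilon m.$$

On $\{\rho\le4\}$ we have $|g_a-g'_a|\le b(\pi-\varepsilon)_+\le b\pi^2/(4\varepsilon)$. On $\{\rho>4\}$, necessarily $\rho=\lambda^Q$ and $\rho\le4\eta^2$. Hence

$$\mathbb E\sup_a\int(g_a-g_a')\,\mathrm dM^X\le2\,\mathbb E\int\sup_a|g_a-g'_a|\,\rho\,\mathrm d\mu\le\frac{bS'}{2\varepsilon}+16\,bJ.$$

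Adding these bounds and optimizing in $\varepsilon$ yields

$$\mathbb E\sup_a\int g_a\,\mathrm dM^X\le2\sqrt{2bmS'}+16\,bJ\le c\sqrt{bmJ}+16\,bJ.\tag{11}$$

Inequalities (9)–(11), used in both directions, prove (8). □

For deterministic integrands, $m$ reduces to an ordinary expectation.

**Theorem 2.** *Under Assumption 1, let $\{f_a,a\in\mathscr A\}$ be a countable family of measurable functions from $\mathbb X$ to $[-b,b]$. Put $m_0=\mathbb E\sup_a|\int f_a(\mathrm d\Pi-\mathrm d\mu)|$, where $\Pi$ is Poisson with mean measure $\mu$.*

(a) *Suppose that $\lambda\ge\theta>0$. Let $Z=\sup_a|\int f_a\,\mathrm dM|$ and $V=\sup_a\int f_a^2\,\mathrm d\Lambda$. For all $\varepsilon,u,v>0$,*

$$\mathbb P\Big(|Z-\mathbb EZ|\ge\varepsilon\,\mathbb EZ+\sqrt{2vu}+\Big(17+\frac{c^2}{2\theta\varepsilon}\Big)bu,\ \ V\le v\Big)\le2e^{-u}.$$

(b) *Let $\tilde Z=\sup_a|\int f_a\,\mathrm dN-\mathbb E\int f_a\,\mathrm dN|$ and $v_0=\sup_a\int f_a^2\,\mathrm d\mu$. With no lower bound on $\lambda$, for all $u>0$,*

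$$\mathbb P\Big(|\tilde Z-\mathbb E\tilde Z|\ge c\sqrt{v_0u}+c\sqrt{2bm_0u}+(16+\gamma)\,bu\Big)\le2e^{-u}.$$

**Proof.** Add the functions $-f_a$ to the family, and take $\mathcal C_y=\{t\,(f_a(y))_a:|t|\le1\}$. A process $g$ in the definition of $m$ equals $(p_+-p_-)f$, with predictable $p_\pm\in[0,1]$. Applying Lemma 4 to each part gives $m\le2m_0$.

(a) Let $\Xi$ be a Poisson process on $\mathbb X\times[0,1]$ with mean measure $\mu\otimes\mathrm dw$. Realize $N$ by keeping the points $(y,w)$ with $w\le\lambda(y,N)$. Let $\Pi$ be the projection of $\Xi$ on $\mathbb X$, and let $\Pi_\theta$ be the projection of its part $\{w\le\theta\}$.

The difference $M-(\Pi_\theta-\theta\mu)$ is a compensated integral against the part $\{w>\theta\}$ of $\Xi$, which is independent of $\Pi_\theta$. Its integrand remains predictable when $\Pi_\theta$ is revealed at time $0$. Therefore

$$\mathbb E[M\mid\Pi_\theta]=\Pi_\theta-\theta\mu,\qquad\text{while}\qquad\mathbb E[\Pi_\theta-\theta\mu\mid\Pi]=\theta(\Pi-\mu).$$

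Jensen's inequality gives $\mathbb EZ\ge\theta m_0$. Now apply Theorem 1, noting that $c\sqrt{2bu\,\mathbb EZ/\theta}\le\varepsilon\,\mathbb EZ+c^2bu/(2\theta\varepsilon)$.

(b) By (5),

$$\mathbb E\tilde Z(X)-\mathbb E\tilde Z(Y)\le\mathbb E\sup_a\int qf_a\,\mathrm dM^X+\mathbb E\sup_a\int|f_a|\,r\,\mathrm d\mu .$$

The first term is bounded by (11), since here $g=qf$. By Lemma 2 and Proposition 1, the second is at most $\gamma bJ+\gamma(2+\kappa)\sqrt{v_0J}$, and $\gamma(2+\kappa)\le c$. We conclude by conditioning, as after (8). □

Let us compare these results with earlier ones. Theorem 2(a) has the form of the Poisson inequality in Reynaud-Bouret (2006, Proposition 3). Its Gaussian term is $\sqrt{2vu}$ where that inequality has $\sqrt{12vu}$, and the central limit theorem for a single function shows that the constant $2$ is optimal. The dependence on the past affects only the coefficient of $bu$.

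For dependent sequences, Samson (2000) assumes a bound on a matrix of square roots of uniform mixing coefficients. The inequalities of Adamczak (2008) for Markov chains rely on regeneration and contain a logarithm of the sample size. Paulin (2014) proves the convex distance inequality under a Dobrushin condition on the law of each coordinate given all the others, including later ones. Condition (2) involves only the past and prescribes no mixing rate.

Boundedness of the intensity alone does not suffice. Let $\mu$ be Lebesgue measure on $(0,T]$ and let $\lambda=1$, except that $\lambda=1/2$ after time $1$ if $(0,1]$ contains no point. Let the $f_a$ be the indicators of finite unions of rational intervals of total length at most $1$. Then $b=1$, $V\le1$, and $Z=N(\mathbb X)$ whenever $N$ is nonempty. As $T\to\infty$, $Z/T$ tends to $1/2$ with probability $e^{-1}$ and to $1$ otherwise. Thus (1) fails for small $\varepsilon$ with any $C$ independent of $T$.

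## 4. Statistical applications

### 4.1. Nonlinear Hawkes processes

Let $E=\{1,\dots,d\}$, and suppose that component $j$ has rate

$$\Phi_j\Big(\sum_{i=1}^d\int_0^{t-}h_{ij}(t-t')\,\mathrm dN_i(t')\Big).$$

The functions $h_{ij}$ are integrable and may have either sign. The links $\Phi_j:\mathbb R\to[0,\nu]$ are Lipschitz. The condition of Brémaud and Massoulié (1996) is that the matrix $G_{ij}=\mathrm{Lip}(\Phi_j)\,\|h_{ij}\|_1$ has spectral radius less than $1$.

Take $\mu=\nu\,\mathrm dt$ on each component. The first bound in (2) holds with

$$K\big((t',i),(t,j)\big)=\min\{1,\ \mathrm{Lip}(\Phi_j)\,|h_{ij}(t-t')|/\nu\}\,\mathbf 1_{t'<t}.$$

The row and column integrals of $K^k$ are bounded by the row and column sums of $G^k$. Hence, for every $T$, $\gamma$ is at most the largest row or column sum of $(\mathrm{Id}-G)^{-1}$.

If $\Phi_j\ge\theta\nu$ for all $j$, then $\ell\le\max\{1,\gamma/(2\sqrt\theta)\}$, and Theorem 2(a) gives (1). If moreover the row and column sums of $G$ are at most $\alpha<1$, the constant depends only on $\alpha$ and $\theta$, whatever the size of the network.

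Theorem 1, Theorem 2(b) and Corollary 1 also apply to rates that are not bounded below. For fixed $d$, the kernel $L$ in (2) can be chosen with $\ell$ bounded uniformly in $T$ if the $\sqrt{\Phi_j}$ are Lipschitz, as for the logistic link, or if the $\sqrt{|h_{ij}|}$ are integrable.

### 4.2. A two-sided inequality for $\chi^2$-type statistics

Let $\psi(y,N)\in\mathbb R^D$ be a predictable dictionary, and put $\chi=|\int\psi\,\mathrm dM|$, with the Euclidean norm. Let $V$ be the largest eigenvalue of $\int\psi\psi^{\mathsf T}\mathrm d\Lambda$, and let $n=\mu(\mathbb X)$.

**Corollary 2.** *Under Assumption 1, suppose that $|\psi|\le b$ and $|\psi(y,\omega\cup\{x\})-\psi(y,\omega)|\le2bL(x,y)$. Then, for all $u,v>0$,*

$$\mathbb P\Big(|\chi-\mathbb E\chi|\ge\sqrt{2vu}+c\,b\,n^{1/4}\sqrt u+17\,bu,\ \ V\le v\Big)\le2e^{-u}.$$

**Proof.** Let $\mathscr A$ be a countable dense subset of the unit ball. Take $H_a=\langle a,\psi\rangle$ and $\mathcal C_y=\{(\langle a,w\rangle)_a:|w|\le b\}$. The martingale isometry gives $m\le b\sqrt n$, and Theorem 1 applies. □

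In the setting of Section 4.1, every bounded dictionary that uses only the last $A$ units of time is admissible. It suffices to set $L=1$ on time lags in $(0,A]$, which increases $\ell$ by at most $d\nu A$.

### 4.3. Comparison of the orders of magnitude

Divide $\mathbb X$ into $D$ cells $I$ of measure $n/D$, and take $\psi=(\sqrt{D/n}\,\mathbf 1_I)_I$. Then $b=\sqrt{D/n}$, $V\le1$ and $\mathbb E\chi\le\sqrt D$. Corollary 2 of Reynaud-Bouret (2006) gives, with probability at least $1-2e^{-u}$,

$$\chi\le\sqrt D+3\sqrt{2Du}+u\sqrt{D/n}.$$

With the same probability, Corollary 2 above gives, for any $\varepsilon>0$,

$$|\chi-\mathbb E\chi|\le\varepsilon\sqrt D+\sqrt{2u}+\Big(17+\frac{c^2}{4\varepsilon}\Big)u\sqrt{D/n}.$$

The dimension has left the Gaussian term, as it does for Poisson processes.

Upper tails of Hilbert norms can also be studied by martingale methods without any stability assumption; see Janz (2026). The present results add the lower tail and apply to arbitrary norms. For instance, let $Z=\max_I|M(I)|$. Putting the supremum inside the integral gives the Gaussian term $\sqrt{2nu}$. When $\lambda\ge\theta$, Theorem 2(a) gives $\sqrt{2nu/D}$.

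## 5. Conclusion

For counting processes with bounded intensity, stability is enough to put the supremum outside the variance integral and to center at the true mean. With deterministic integrands and an intensity bounded below, the resulting inequality has the same form as for Poisson processes.

Three limitations remain. The constants are polynomial in $\gamma$ and $\ell$ but numerically large. For predictable integrands, the secondary term involves the worst-case mean $m$ in place of $\mathbb EZ$. Finally, unbounded intensities, including those of linear Hawkes processes, are not covered.

## References

Adamczak, R., 2008. A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. Electron. J. Probab. 13, 1000–1034.

Aizenman, M., Newman, C.M., 1984. Tree graph inequalities and critical behavior in percolation models. J. Statist. Phys. 36, 107–143.

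Brémaud, P., 1981. Point Processes and Queues. Springer, Berlin.

Brémaud, P., Massoulié, L., 1996. Stability of nonlinear Hawkes processes. Ann. Probab. 24 (3), 1563–1588.

Costa, M., Graham, C., Marsalle, L., Tran, V.C., 2020. Renewal in Hawkes processes with self-excitation and inhibition. Adv. Appl. Probab. 52 (3), 879–915.

Gozlan, N., Herry, R., Peccati, G., 2021. Transport inequalities for random point measures. J. Funct. Anal. 281 (9), 109141.

Hansen, N.R., Reynaud-Bouret, P., Rivoirard, V., 2015. Lasso and probabilistic inequalities for multivariate point processes. Bernoulli 21 (1), 83–143.

Jacod, J., 1975. Multivariate point processes: predictable projection, Radon–Nikodym derivatives, representation of martingales. Z. Wahrsch. Verw. Gebiete 31, 235–253.

Janz, D., 2026. Self-normalised Bennett inequalities for Hilbert-valued martingales. arXiv:2608.15874.

Klein, T., Ma, Y., Privault, N., 2006. Convex concentration inequalities and forward-backward stochastic calculus. Electron. J. Probab. 11, 486–512.

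Léonard, C., 2012. Girsanov theory under a finite entropy condition. In: Séminaire de Probabilités XLIV, Lecture Notes in Mathematics, vol. 2046. Springer, pp. 429–465.

Marton, K., 1996. A measure concentration inequality for contracting Markov chains. Geom. Funct. Anal. 6 (3), 556–571.

Paulin, D., 2014. The convex distance inequality for dependent random variables, with applications to the stochastic travelling salesman and other problems. Electron. J. Probab. 19, no. 68.

Reitzner, M., 2013. Poisson point processes: large deviation inequalities for the convex distance. Electron. Commun. Probab. 18, no. 96.

Reynaud-Bouret, P., 2003. Adaptive estimation of the intensity of inhomogeneous Poisson processes via concentration inequalities. Probab. Theory Related Fields 126 (1), 103–153.

Reynaud-Bouret, P., 2006. Compensator and exponential inequalities for some suprema of counting processes. Statist. Probab. Lett. 76, 1514–1521.

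Reynaud-Bouret, P., Roy, E., 2007. Some non asymptotic tail estimates for Hawkes processes. Bull. Belg. Math. Soc. Simon Stevin 13 (5), 883–896.

Samson, P.-M., 2000. Concentration of measure inequalities for Markov chains and Φ-mixing processes. Ann. Probab. 28 (1), 416–461.

Talagrand, M., 1996. New concentration inequalities in product spaces. Invent. Math. 126 (3), 505–563.

Wang, Y., Zhu, L., 2026. Moderate deviations for nonlinear Hawkes processes. arXiv:2609.10203.
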